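\documentclass[11pt]{article}

\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\omd}{\mathrm{OMD}}
\newcommand{\mts}{\mathrm{MTS}}
\newcommand{\zerola}{\mathrm{0LA}}
\newcommand{\onela}{\mathrm{1LA}}
\newcommand{\leqs}{\leqslant}
\newcommand{\geqs}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}

\title{Fenchel Duals for Density Matrices:\\ Optimal Competitive Ratios on Symmetric Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study online linear optimization with $1$-lookahead and movement costs. Mirror descent gives competitive algorithms on the probability simplex and, under a margin assumption, on the Euclidean ball. We consider the set of $n\times n$ {\em density matrices}, with positive semidefinite costs and movement measured in the trace norm, and prove that its optimal competitive ratio is $\Theta(n)$. General results on chasing convex functions give $O(n^2)$, the order of the dimension. Our algorithm is mirror descent with the log-determinant regularizer, {\em shifted} in every round by an amount read off from the Fenchel dual of the work function. It is also $O(n)$-competitive on the convex body of online principal component analysis, for any number of components. As a consequence we determine the competitive ratio of the trace-one slice of {\em every} symmetric cone, a family containing both the simplex and the ball. The ratio is $\Theta(r+\log m)$, where $m$ is the number of irreducible factors of the cone and $r$ is their largest rank.
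\end{abstract}

\section{Introduction}
\label{sec:intro}

In online linear optimization a decision maker repeatedly selects a point of a convex body and is charged a linear cost. There are two standard ways of judging the outcome. With $0$-lookahead ($\zerola$), the point is selected before the cost is known, and one bounds the {\em regret}. With $1$-lookahead ($\onela$), the cost is known first, but the decision maker pays for every change of position. Here one bounds the {\em competitive ratio} against the best offline sequence of points.

On the probability simplex the two theories are closely linked. The $\onela$ problem with $\ell_1$ movement is the uniform {\em Metrical Task System} ($\mts$), whose ratio on $n$ points is $\Theta(\log n)$~\cite{bls92,bb00}. Buchbinder et al.~\cite{bcns12}, following Bansal et al.~\cite{bbn10}, gave one algorithm that can be tuned to be optimal for either objective, and asked about more general convex settings. Bera et al.~\cite{bera13} interpreted that algorithm as Online Mirror Descent ($\omd$) with a {\em shifted} regularizer. They also obtained the ratio $D/\epsilon$ for a Euclidean ball of radius $D$ that lies in the non-negative orthant with margin $\epsilon$.

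On the regret side, the theory of the simplex extends to {\em density matrices}, the positive semidefinite matrices of trace one. Matrix multiplicative weights retains the logarithmic dependence on $n$~\cite{trw05,ak07}, even against changing comparators~\cite{lz19}. There are similar results for online principal component analysis (PCA)~\cite{wk08} and for symmetric cones~\cite{clpv23}. Density matrices are also a natural test for the competitive side, because they combine the two geometries above. In the trace norm, the diagonal ones form a simplex with the $\ell_1$-norm, and the $2\times2$ ones form a Euclidean disc.

Curvature is an obstacle here. A boundary point at distance $\delta$ from the minimizer of the cost may pay only $\delta^2$, while a mirror step moves it by about $\delta$. The movement then cannot be charged to the service cost. A margin assumption removes this difficulty, but also excludes costs that vanish somewhere on the body.

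Without a margin, the best bound that we know of in the literature comes from chasing convex functions. Sellke~\cite{sellke20} proved the ratio $d+1$ in every $d$-dimensional normed space; Argue et al.~\cite{aggt20} independently proved $O(d)$ in Euclidean space. For density matrices this gives $O(n^2)$. Christianson~\cite{chr26} showed that linear dependence on $d$ is necessary in every norm, so a better bound has to use the linearity of the costs and the shape of the body. Work on consistent low-rank approximation~\cite{wz26} also limits the movement of a subspace, but it bounds the total recourse needed to approximate a growing matrix, rather than a competitive ratio.

\subsection{Our Contribution}

We determine the competitive ratio for density matrices, and from it the ratio for all symmetric cones. The only assumption on the linear costs is that they are non-negative on the body (positive semidefinite, in the case of PCA). The bounds do not depend on the number of rounds.

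\begin{itemize}
\item {\em Upper bound:} There is a deterministic $O(n)$-competitive algorithm for $n\times n$ density matrices in the trace norm. The same holds for the body $\{0\preceq X\preceq I,\ \tr X=k\}$ of online PCA, for every $k$ (Theorem~\ref{thm:upper}). This is our main result.
\item {\em Lower bound:} Every algorithm for density matrices, even a randomized one, has ratio $\Omega(n)$ (Theorem~\ref{thm:lower}). Passing from vectors to matrices therefore increases the competitive ratio exponentially, although it leaves the order of the regret unchanged.
\item {\em Symmetric cones:} For a symmetric cone with $m$ irreducible factors of largest rank $r$, the trace-one slice has ratio $\Theta(r+\log m)$ (Theorem~\ref{thm:cones}). The simplex is the case $r=1$. The ball is the case $r=2$, $m=1$, where the ratio is constant without any margin; this case follows easily from ideas of~\cite{cgw18,agg20}.
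\end{itemize}

Following Sellke~\cite{sellke20}, we average the Fenchel dual of the work function over a random perturbation. (Gaussian matrix perturbations also appear in regret bounds for PCA~\cite{kw15}.) His algorithm plays the gradient of this average. Ours uses only the scalar by which the average increases in each round, and shifts the regularizer by a multiple of that scalar. The resulting update is the covariance recursion of a Kalman filter~\cite{kalman60}, and the shift has the role that fixed share~\cite{hw98} has for experts.

The main new step is Lemma~\ref{lem:dual}. It shows that the {\em second-order Taylor expansion} of the averaged dual satisfies the recursion of a least-squares problem, as an inequality, with an error controlled by the shift. We can therefore bound this expansion from below using a single $n\times n$ matrix, although its Hessian acts on a space of dimension about $n^2$.

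Two limitations should be noted. We bound the sum of service and movement costs, and do not obtain the $1$-competitive service cost that \cite{bcns12,bera13} have for their bodies. Also, our lower bound uses exponentially many rounds, so the ratio for short sequences may be smaller.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and states the results that we quote. Section~\ref{sec:matrix} develops the dual inequality, the algorithm and the lower bound. Section~\ref{sec:cones} treats symmetric cones. Supporting lemmas are proved in the Appendix.

\section{Preliminaries}
\label{sec:prelim}

Inner products are written with $\circ$, so that $A\circ B=\tr(A^{\top}B)$ for matrices. The space of real symmetric $n\times n$ matrices is $\Sym^n$. For a matrix, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the {\bf trace}, {\bf Frobenius} and {\bf operator} norms. The trace norm is dual to the operator norm, and we put $\cB=\{\Theta\in\Sym^n:\|\Theta\|_\infty\leqs1\}$. For a function on $\Sym^n$ and any $Z\in\R^{n\times n}$, we write $\partial_Z$ for the derivative in the direction $(Z+Z^\top)/2$.

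An instance of the $\onela$ problem consists of a convex body $K$, a norm, a starting point $x_0\in K$, and costs $c_1,\ldots,c_T$ that are linear and non-negative on $K$. After seeing $c_t$, the algorithm picks $x_t\in K$. It pays the {\bf service cost} $S=\sum_tc_t\circ x_t$ and the {\bf movement cost} $M=\sum_t\|x_t-x_{t-1}\|$. The least value of $S+M$ over all sequences in $K$ is $\opt$. An algorithm is {\bf $c$-competitive} if $S+M\leqs c\cdot\opt+c'$, where $c'$ depends neither on $T$ nor on the costs. For a randomized algorithm we take the expectation of $S+M$.

For integers $1\leqs k<n$, let
\[
\cF_{n,k}=\{X\in\Sym^n:\ 0\preceq X\preceq I,\ \tr X=k\}.
\]
The set of {\bf density matrices} is $\cD_n=\cF_{n,1}$. On these bodies we use the trace norm and costs $C_t\succeq0$. In online PCA~\cite{wk08}, $X$ is a mixture of projections onto the $k$ discarded directions, and $C_t\circ X$ is the compression loss.

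The {\bf mirror step} with regularizer $R$ and cost $C$ takes $A$ to the point $B$ with $\nabla R(B)=\nabla R(A)-C$. For $R(X)=-\log\det X$ this reads $B^{-1}=A^{-1}+C$.

Let $\gamma$ be the Gaussian density on $\Sym^n$ proportional to $\exp(-32n\|\Theta\|_2^2)$. The analysis needs a version of $\gamma$ supported in $\cB$, which we construct in Appendix~\ref{app:smooth}.

\begin{lemma}[{\bf Smoothing Lemma}]
\label{lem:smooth}
There is an even probability density $\mu$ on $\Sym^n$, supported in $\cB$ and with Lipschitz gradient, such that almost everywhere on $\{\mu>0\}$, for all $Z\in\R^{n\times n}$,
\[
\partial_Z^2\mu\ \geqs\ \frac{(\partial_Z\mu)^2}{\mu}-224\,n\,\|Z\|_2^2\,\gamma .
\]
On $\{\mu=0\}$, the first and second derivatives of $\mu$ vanish almost everywhere.
\end{lemma}

The following two known results are used only for Section~\ref{sec:cones}.

\begin{theorem}[\cite{sellke20}]
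\label{thm:sellke}
In every $d$-dimensional normed space there is a $(d+1)$-competitive algorithm for the unconstrained $\onela$ problem with non-negative convex costs.
\end{theorem}

\begin{theorem}[\cite{bbn10,bcns12} and \cite{bls92}]
\label{thm:mts}
For $m\geqs2$ and $\alpha\geqs1$ there is an algorithm that, on seeing $\ell_t\in\R^m_{+}$, picks a probability vector $p_t$, such that for all sequences $i_1,\ldots,i_T$,
\[
\sum_t\big(\ell_t\circ p_t+\|p_t-p_{t-1}\|_1\big)\leqs O\Big(1+\frac{\log m}{\alpha}\Big)\Big(\sum_t\ell_{i_t,t}+\alpha\,\#\{t\geqs2:i_t\neq i_{t-1}\}\Big)+c',
\]
where $c'$ depends only on $m$ and $\alpha$. On the other hand, the $\onela$ problem on the $m$-point simplex with the $\ell_1$-norm has competitive ratio $\Omega(\log m)$.
\end{theorem}

\section{The matrix setting}
\label{sec:matrix}

In Sections~\ref{sec:dual} and~\ref{sec:upper}, the body is $K=\cF_{n,k}$ and the starting point is $X_0$.

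\subsection{A quadratic Fenchel dual}
\label{sec:dual}

For $\Theta\in\Sym^n$ define, with $U_0=X_0$,
\[
w_t(\Theta)=\min_{U_1,\ldots,U_t\in K}\Big\{\sum_{s=1}^t\big(C_s\circ U_s+\|U_s-U_{s-1}\|_1\big)+\Theta\circ U_t\Big\}.
\]
Up to signs, this is the Fenchel conjugate of the work function. It is the value of a semidefinite program that is known in round $t$. The function $w_t$ is concave and Lipschitz, and its gradient lies in $K$ wherever it exists.

If $\Theta\in\cB$ and the last round has no service cost, then a move in the last round cannot help. Hence
\begin{equation}
\label{eq:step}
w_t(\Theta-C_t)=w_{t-1}(\Theta)\quad\mbox{and}\quad w_t(\Theta)\geqs w_{t-1}(\Theta)\qquad\mbox{for }\Theta\in\cB .
\end{equation}
Let $G$ be drawn from $\gamma$ conditioned on $\cB$. The {\bf shift} in round $t$ is
\[
q_t=224\,n\cdot\E\big[w_t(G)-w_{t-1}(G)\big]\ \geqs\ 0 .
\]
If an optimal offline solution ends at $U_T$, then $w_T(\Theta)\leqs\opt+\Theta\circ U_T$. Since $w_0(\Theta)=\Theta\circ X_0$ and $\E G=0$, we get
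\begin{equation}
\label{eq:shifts}
\sum_tq_t\leqs224\,n\cdot\opt .
\end{equation}

For the analysis, define on $\R^{n\times n}$ the quadratic function
\[
Q_t(Z)=\int w_t\cdot\big(\mu-2\,\partial_Z\mu+\partial_Z^2\mu\big)\,d\Theta .
\]
In terms of the concave function $\bar w_t=w_t*\mu$, this equals $\bar w_t(0)+2\partial_Z\bar w_t(0)+\partial_Z^2\bar w_t(0)$. Consequently
\begin{equation}
\label{eq:Q}
Q_t(Z)=Q_t(0)+2\,Z\circ\bar X_t-H_t(Z),\qquad Q_0(Z)=2\,Z\circ X_0,\qquad Q_T(0)\leqs\opt,
\end{equation}
where $\bar X_t=\int\mu\,\nabla w_t$ belongs to $K$ and $H_t$ is a non-negative quadratic form.

\begin{lemma}
\label{lem:dual}
Let $Y,Z\in\R^{n\times n}$ and $Z'=Z+C_t^{1/2}Y$. Then
\[
Q_t(Z)\ \geqs\ Q_{t-1}(Z')-\|Y\|_2^2-q_t\big(\|Z\|_2^2+\|Z'\|_2^2\big).
\]
\end{lemma}

\begin{proof}
Write $C=C_t$. For $s\in[0,1]$ put
\[
v_s(\Theta)=w_t\big(\Theta-(1-s)C\big),\qquad Z_s=Z+(1-s)C^{1/2}Y,
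\]
and let
\[
\Psi(s)=\int v_s\cdot\big(\mu-2\,\partial_{Z_s}\mu+\partial_{Z_s}^2\mu\big)\,d\Theta .
\]
Then $\Psi(1)=Q_t(Z)$, and $\Psi(0)=Q_{t-1}(Z')$ by (\ref{eq:step}). The function $\Psi$ is Lipschitz.

Fix $s$. For almost every $\Theta$, the gradient $U=\nabla v_s(\Theta)\in K$ exists and $\partial v_s/\partial s=C\circ U\geqs0$. The derivative in $s$ of the bracket in $\Psi$ is $2\,\partial_{C^{1/2}Y}(\mu-\partial_{Z_s}\mu)$. Differentiating under the integral and integrating this term by parts gives
\[
\Psi'(s)=\int(C\circ U)\big(\mu-2\,\partial_{Z_s}\mu+\partial_{Z_s}^2\mu\big)-2\int\big(Y\circ C^{1/2}U\big)\big(\mu-\partial_{Z_s}\mu\big).
\]
Both integrals may be restricted to $\{\mu>0\}$. On this set let $\zeta=1-\partial_{Z_s}\mu/\mu$. The Smoothing Lemma gives
\[
\mu-2\,\partial_{Z_s}\mu+\partial_{Z_s}^2\mu\ \geqs\ \mu\zeta^2-224\,n\|Z_s\|_2^2\,\gamma .
\]
Since $U^2\preceq U$, we also have $C\circ U\geqs\|C^{1/2}U\|_2^2$. Completing the square,
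\begin{align*}
\Psi'(s)&\geqs\int\mu\cdot\Big(\|\zeta C^{1/2}U\|_2^2-2\,Y\circ(\zeta C^{1/2}U)\Big)-224\,n\|Z_s\|_2^2\int_{\cB}\gamma\,\frac{\partial v_s}{\partial s}\\
&\geqs-\|Y\|_2^2-224\,n\big(\|Z\|_2^2+\|Z'\|_2^2\big)\int_{\cB}\gamma\,\frac{\partial v_s}{\partial s}.
\end{align*}
Now integrate over $s$, and use $224\,n\int_{\cB}\gamma\cdot(w_t-w_{t-1})\leqs q_t$.
\end{proof}

\subsection{An $O(n)$-competitive algorithm}
\label{sec:upper}

\begin{theorem}
\label{thm:upper}
Consider the $\onela$ problem on $\cF_{n,k}$, with positive semidefinite costs and movement in the trace norm. There is a deterministic algorithm that, from any starting point, achieves
\[
S+M\ \leqs\ O(n)\cdot(\opt+1).
\]
The implied constant is absolute. In particular, the ratio for $\cD_n$ is $O(n)$.
\end{theorem}

\begin{proof}
The algorithm keeps a positive definite matrix $V_t$ and rounds it to a point of $K$. It uses the following scalar functions, applied to matrices through their eigenvalues:
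\[
\phi(x)=\frac{x}{x+n},\qquad h(x)=\frac{x^2}{x+1/(8n)},\qquad f(x)=1-\big(1-4h(x)\big)_+^2 .
\]
We need two facts about $f$, both proved in Appendix~\ref{app:round}.

\begin{claim}
\label{claim:f}
The function $f$ is continuous and non-decreasing on $[0,\infty)$, and
\[
\min\{1,\,4x-1/(2n)\}\leqs f(x)\leqs\min\{1,\,64\,nx^2\}.
\]
For $A,B\succeq0$ we have $\|f(A)-f(B)\|_1\leqs16\,\|A-B\|_1$.
\end{claim}

\begin{claim}
\label{claim:rescale}
Let $0\prec\Phi\prec I$ and $\tr f(\Phi)<k$. Then $\tr(\Phi-\Phi^2)\leqs X\circ\big((\Phi^{-1}-I)X\big)$ for every $X\in K$.
\end{claim}

\noindent{\bf The Updates:}
Start with $V_0=nI$. In round $t$ compute
\begin{align*}
A_t&=V_{t-1}+q_tI&&\mbox{(shift)},\\
B_t^{-1}&=A_t^{-1}+C_t&&\mbox{(mirror step)},\\
P_t&=B_t+q_tI&&\mbox{(shift)},\\
V_t&=u_tP_t&&\mbox{(rescale)},
\end{align*}
where $u_t$ is the least $u\geqs1$ with $\tr f(\phi(uP_t))\geqs k$. Since $f(x)=1$ for $x\geqs1/2$, such a $u$ exists, and $\tr f(\phi(V_t))\geqs k$ holds for all $t\geqs0$.

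Put $F_t=f(\phi(B_t))$ and $e_t=(k-\tr F_t)_+$. Let $\Pi_t$ be the projection onto $k$ lowest eigenvectors of $C_t$; it minimizes $C_t\circ X$ over $K$. The algorithm plays
\[
X_t=\frac{k\,F_t}{\max\{k,\tr F_t\}}+E_t,\qquad
E_t=\frac{e_t}{\Pi_t\circ(I-F_t)}\,(I-F_t)^{1/2}\,\Pi_t\,(I-F_t)^{1/2},
\]
with $E_t=0$ if $e_t=0$. We have $\Pi_t\circ(I-F_t)\geqs k-\tr F_t$, so the scalar factor in $E_t$ is at most $1$. Thus $0\preceq E_t\preceq I-F_t$ and $\tr E_t=e_t$, which shows that $X_t\in K$.

\medskip
\noindent{\bf The Dual Bound:}
Let $\lambda_t=\tr\phi(V_t)-\tr\phi(P_t)$ measure the effect of rescaling, and let $D_t=-1+\frac1n\sum_{s\leqs t}\lambda_s$. We show by induction that
\begin{equation}
\label{eq:inv}
Q_t(Z)+Z\circ(V_tZ)\ \geqs\ D_t\qquad\mbox{for all }Z\in\R^{n\times n}.
\end{equation}
For $t=0$ the left side is $2Z\circ X_0+n\|Z\|_2^2\geqs-\|X_0\|_2^2/n\geqs-1$.

For the inductive step, apply Lemma~\ref{lem:dual} with $Y=-C_t^{1/2}B_tZ$. Then $Z'=A_t^{-1}B_tZ$, and
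\[
Z'\circ(A_tZ')+\|Y\|_2^2=Z\circ\big(B_t(A_t^{-1}+C_t)B_tZ\big)=Z\circ(B_tZ).
\]
Write $p(Z)=Z\circ(P_tZ)$. The lemma and the inductive hypothesis at $Z'$ now give
\begin{equation}
\label{eq:half}
Q_t(Z)+p(Z)\geqs D_{t-1}\qquad\mbox{for all }Z .
\end{equation}
If $u_t=1$, this is (\ref{eq:inv}). Suppose that $u=u_t>1$.

By (\ref{eq:Q}), the quadratic part of $Q_t+p$ is $\tilde p=p-H_t\leqs p$. It is non-negative, because $Q_t+p$ is bounded below. Therefore $\tilde p(Z-W)\leqs u\,\tilde p(Z)+\frac{u}{u-1}\tilde p(W)$ for every $W$. Applying (\ref{eq:half}) at $Z-W$, we obtain
\begin{align*}
Q_t(Z)+p(Z)&\geqs D_{t-1}+2\,W\circ\bar X_t+\tilde p(Z)-\tilde p(Z-W)\\
&\geqs D_{t-1}+2\,W\circ\bar X_t-(u-1)\,p(Z)-\tfrac{u}{u-1}\,p(W).
\end{align*}
The choice $W=(1-1/u)P_t^{-1}\bar X_t$ yields
\[
Q_t(Z)+Z\circ(V_tZ)\ \geqs\ D_{t-1}+(1-1/u)\,\bar X_t\circ(P_t^{-1}\bar X_t).
\]
It remains to see that the last term is at least $\lambda_t/n$. For $1\leqs v<u$, the matrix $\Phi_v=\phi(vP_t)$ satisfies $\tr f(\Phi_v)<k$ and $\Phi_v^{-1}-I=\frac nvP_t^{-1}$. By Claim~\ref{claim:rescale},
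\[
\lambda_t=\int_1^u\tr(\Phi_v-\Phi_v^2)\,\frac{dv}{v}\ \leqs\ n\,\bar X_t\circ(P_t^{-1}\bar X_t)\int_1^u\frac{dv}{v^2},
\]
as required. This proves (\ref{eq:inv}). Taking $t=T$ and $Z=0$, we conclude that
\begin{equation}
\label{eq:lambda}
\sum_t\lambda_t\leqs n\,(\opt+1).
\end{equation}

Next we follow the trace of $\phi$ through the updates. Set $B_0=V_0$, and let
\[
J=\sum_{t=1}^T\big(\tr\phi(A_t)-\tr\phi(B_{t-1})\big),\qquad d_t=\tr\phi(A_t)-\tr\phi(B_t).
\]
Since $\phi'\leqs1/n$, a shift by $q_t$ raises the trace by at most $q_t$. So (\ref{eq:shifts}), (\ref{eq:lambda}) and telescoping give
\begin{equation}
\label{eq:J}
J\leqs2\sum_tq_t+\sum_t\lambda_t\leqs449\,n\cdot\opt+n,\qquad\sum_td_t\leqs J+\frac n2 .
\end{equation}
We charge both parts of the cost to these two quantities.

\medskip
\noindent{\bf Service Cost:}
Let $\hat A=\phi(A_t)$ and $\hat B=\phi(B_t)$. Then $\hat B^{-1}=\hat A^{-1}+nC_t$, and hence
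\begin{equation}
\label{eq:drop}
\hat A-\hat B=\hat B\big(nC_t+n^2C_t\hat AC_t\big)\hat B\ \succeq\ n\,\hat BC_t\hat B\ \succeq\ 0 .
\end{equation}
By Claim~\ref{claim:f}, $C_t\circ F_t\leqs64\,n\tr(\hat BC_t\hat B)\leqs64\,d_t$. Moreover, since $(I-(I-F_t)^{1/2})^2\preceq F_t$,
\[
C_t\circ E_t\leqs\|C_t^{1/2}(I-F_t)^{1/2}\Pi_t\|_2^2\leqs2\,C_t\circ\Pi_t+2\,C_t\circ F_t .
\]
As $\sum_tC_t\circ\Pi_t\leqs\opt$, it follows that $S\leqs2\,\opt+192\sum_td_t$.

\medskip
\noindent{\bf Movement Cost:}
Both $\phi(B_{t-1})$ and $\phi(B_t)$ lie below $\phi(A_t)$ in the semidefinite order. Therefore
\[
\sum_t\|\phi(B_t)-\phi(B_{t-1})\|_1\leqs J+\sum_td_t .
\]
The map $F\mapsto kF/\max\{k,\tr F\}$ is $2$-Lipschitz in the trace norm on positive semidefinite matrices. Indeed, if $\tau,\tau'$ are the denominators for $F,F'$, then the images differ by at most
\[
\frac{k}{\tau}\|F-F'\|_1+\frac{k\tr F'}{\tau\tau'}\,|\tau-\tau'|\leqs2\|F-F'\|_1 .
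\]
Also $\tr f(\phi(A_t))\geqs\tr f(\phi(V_{t-1}))\geqs k$, so Claim~\ref{claim:f} and (\ref{eq:drop}) give $\|E_t\|_1=e_t\leqs16\,d_t$. Allowing $2n$ for the distance from $X_0$ to the normalization of $f(\phi(B_0))$, we get
\[
M\leqs2n+32\Big(J+\sum_td_t\Big)+32\sum_td_t .
\]
Altogether $S+M\leqs2\,\opt+288\,J+130\,n$, and (\ref{eq:J}) proves the theorem.
\end{proof}

\subsection{A matching lower bound}
\label{sec:lower}

The hard instance has one time scale for each coordinate. On each scale the offline optimum exploits the fluctuations of random signs that the algorithm cannot predict. This idea comes from the recursive construction of Bubeck, Coester and Rabani~\cite{bcr23}, which Christianson~\cite{chr26} carried over to convex bodies. Their requests are finite sets and convex hulls of such sets. We need linear costs on one fixed body, so we give a separate construction.

\begin{theorem}
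\label{thm:lower}
For $n\geqs3$, every deterministic or randomized algorithm for the $\onela$ problem on $\cD_n$ has competitive ratio at least $(n-2)/30000$.
\end{theorem}

\begin{proof}
Let $m=n-2$ and $\beta=1152$. For $1\leqs j\leqs m$ choose an even integer $N_j$ with
\[
(j+48)^2/\beta\ \leqs\ N_j\ \leqs\ 2(j+48)^2/\beta .
\]
Let $L_0=1$ and $L_j=N_jL_{j-1}$, and let $T$ be a multiple of $L_m$. Divide $\{1,\ldots,T\}$ into consecutive {\em $j$-blocks} of length $L_j$. Define $a_t\in\R^m$ by
\[
a_{j,t}=\frac{\epsilon_{j,t}}{\sqrt m\,L_{j-1}},
\]
where the sign $\epsilon_{j,t}$ is constant on each $(j-1)$-block. The signs are uniform and independent over all $j$ and all such blocks. The next lemma is proved in Appendix~\ref{app:offline}.

\begin{lemma}
\label{lem:offline}
There is a path $z_0=0,z_1,\ldots,z_T$ in $\R^m$, depending on all the signs and bounded in terms of $m$ alone, with
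\[
\E\sum_t|1+a_t\circ z_t|\leqs\frac{\beta T}{m},\qquad\E\sum_t\|z_t-z_{t-1}\|_2\leqs\frac{\beta T}{m}.
\]
\end{lemma}

Complete the standard basis of $\R^m$ to an orthonormal basis of $\R^n$ by vectors $e$ and $e'$. Fix a small $\delta>0$ and put $b_t=e'-\delta e-a_t$. For each $t$ we present two costs, in this order:
\[
C_t=\delta^{-1}b_tb_t^\top+\delta\,(I-ee^\top),\qquad C_t'=\delta^{-1}e'e'^\top .
\]

\noindent{\bf Offline Cost:}
Serve the two costs by the projections onto the lines spanned by
\[
\psi_t=e+\delta z_t+\delta(1+a_t\circ z_t)\,e'\qquad\mbox{and}\qquad\psi_t'=e+\delta z_t .
\]
Since $b_t\circ\psi_t=e'\circ\psi_t'=0$, the service cost for each $t$ is at most $\delta\|\psi_t-e\|_2^2=O_m(\delta^3)$. For vectors of length at least $1$, the trace distance between the projections is at most twice the Euclidean distance between the vectors. Hence
\[
\E\,\opt\leqs2+\delta T\big(6\beta/m+O_m(\delta^2)\big).
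\]

\noindent{\bf Online Cost:}
Let the algorithm answer with $X_t$ and $X_t'$, and let $y_t\in\R^m$ consist of the first $m$ coordinates of $X_te$. Expanding $b_t$ gives the identity
\[
\delta+a_t\circ y_t=\delta(1-e^\top X_te)-b_t^\top X_te+e'^\top(X_t-X_t')e+e'^\top X_t'e .
\]
For $X\in\cD_n$ and any vector $b$, Cauchy--Schwarz gives $|b^\top Xe|\leqs(b^\top Xb)^{1/2}\leqs\delta^{-1}b^\top Xb+\delta/4$. Therefore
\[
\delta/2+a_t\circ y_t\ \leqs\ C_t\circ X_t+C_t'\circ X_t'+\|X_t-X_t'\|_1 .
\]
Since also $\sum_t\|y_t-y_{t-1}\|_2\leqs M$, we have
\begin{equation}
\label{eq:online}
2(S+M)\ \geqs\ \frac{\delta T}{2}+\sum_t\big(a_t\circ y_t+\|y_t-y_{t-1}\|_2\big).
\end{equation}
Let $g_t=\E[\sum_{s\geqs t}a_s\mid a_1,\ldots,a_t]$. Only the current $(j-1)$-block contributes to the $j$th coordinate of $g_t$. That coordinate is therefore at most $1/\sqrt m$ in absolute value, and $\|g_t\|_2\leqs1$. The vectors $y_{t-1}$ and $y_t$ depend only on $a_1,\ldots,a_t$ and on the algorithm's own randomness. Summation by parts gives
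\[
\E\sum_ta_t\circ y_t=\E\sum_tg_t\circ(y_t-y_{t-1})\ \geqs\ -\E\sum_t\|y_t-y_{t-1}\|_2 .
\]
By (\ref{eq:online}), $\E[S+M]\geqs\delta T/4$. Letting $T\to\infty$ and then $\delta\to0$ shows that the ratio is at least $m/(24\beta)\geqs m/30000$.
\end{proof}

The same instance gives the lower bound $\Omega(n-k)$ for $\cF_{n,k}$. Place the costs in a principal block of order $n-k+1$. An offline solution in $\cD_{n-k+1}$ can be padded with an identity matrix. The corresponding block of the online solution has trace at least $1$; dividing it by its trace does not increase the service cost and at most doubles the movement. Thus Theorem~\ref{thm:upper} is optimal for all $k\leqs n/2$.

\section{The symmetric cone setting}
\label{sec:cones}

A {\em symmetric cone} is a homogeneous self-dual cone. By the classification of Euclidean Jordan algebras~\cite[Chapters III and V]{fk94}, it is a product of irreducible symmetric cones. The elements of each factor have eigenvalues, a trace, and a trace norm $\|\cdot\|_1$, the sum of the absolute eigenvalues. The trace-one slice of an irreducible factor, which we call a {\em simple body}, is one of the following:
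\begin{itemize}
\item a point (rank $1$);
\item a Euclidean unit ball, on which the trace distance is the $\ell_2$-distance (rank $2$);
\item the $n\times n$ density matrices over the reals, complex numbers or quaternions (rank $n\geqs3$);
\item the $3\times3$ density matrices over the octonions (rank $3$, dimension $26$).
\end{itemize}
If the simple bodies are $K_1,\ldots,K_m$, then the trace-one slice of the whole cone is
\[
K=\{(p_1\sigma_1,\ldots,p_m\sigma_m):\ p\mbox{ a probability vector},\ \sigma_i\in K_i\},
\]
and its trace norm is the sum of the trace norms of the components.

\begin{theorem}
\label{thm:cones}
Let $K$ be the trace-one slice of a symmetric cone with $m$ irreducible factors of largest rank $r$. The optimal competitive ratio for the $\onela$ problem on $K$, with movement in the trace norm, is $\Theta(r+\log m)$. The implied constants are absolute.
\end{theorem}

\begin{proof}
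We first need a guarantee for each simple body on every interval of rounds. It is derived from Theorem~\ref{thm:upper} in Appendix~\ref{app:simple}.

\begin{lemma}
\label{lem:simple}
Every simple body of rank at most $r$ has an algorithm whose cost on any interval $\mathcal I$ of rounds is $O(r)\cdot(\opt_{\mathcal I}+1)$. Here $\opt_{\mathcal I}$ is the offline optimum on $\mathcal I$ with a free starting point.
\end{lemma}

\noindent{\bf Upper Bound:}
We may assume $m\geqs2$. Run the algorithm of the lemma on each $K_i$. Let $\sigma_{i,t}$ be its point and $\ell_{i,t}$ its total cost in round $t$. Give $\ell_t$ to the algorithm of Theorem~\ref{thm:mts} with $\alpha=r$, and play $(p_{i,t}\sigma_{i,t})_i$. By the triangle inequality, round $t$ costs at most $\ell_t\circ p_t+\|p_t-p_{t-1}\|_1$.

Write the offline optimum as $(\pi_{i,t}\tau_{i,t})_i$ with $\tau_{i,t}\in K_i$. Choose a Markov chain $i_t$ with marginals $\pi_t$ and with $\Pr[i_{t-1}=i_t=i]=\min\{\pi_{i,t-1},\pi_{i,t}\}$. For $\pi,\pi'\geqs0$ and $\tau,\tau'\in K_i$ we have
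\[
|\pi-\pi'|\leqs\|\pi\tau-\pi'\tau'\|_1,\qquad\min\{\pi,\pi'\}\,\|\tau-\tau'\|_1\leqs2\,\|\pi\tau-\pi'\tau'\|_1 .
\]
The first inequality follows by taking traces, and the second follows from the first and the triangle inequality. So in expectation the chain switches at most $\opt$ times, and the points $\tau_{i_t,t}$ pay at most $2\,\opt$ for service and for movement between switches. Applying Lemma~\ref{lem:simple} to each interval on which $i_t$ is constant, we get
\[
\E\Big[\sum_t\ell_{i_t,t}+r\,\#\{t\geqs2:i_t\neq i_{t-1}\}\Big]\leqs O(r)\cdot(\opt+1).
\]
Theorem~\ref{thm:mts} now gives the ratio $O(1+\frac{\log m}{r})\cdot O(r)=O(r+\log m)$.

\medskip
\noindent{\bf Lower Bound:}
Costs that are constant on each $K_i$ reproduce the problem on the simplex, which gives $\Omega(\log m)$.

For the bound $\Omega(r)$ we may assume that $r\geqs4$ and that $K_1$ has rank $r$. Taking real parts maps $K_1$ to $\cD_r$ and preserves real costs. It does not increase distances, being an average of isometries. Hence Theorem~\ref{thm:lower} applies to $K_1$. Extend each cost from $K_1$ to $K$ by making it constant on the other simple bodies, equal to its maximum on $K_1$. For a fixed $\sigma\in K_1$, the map $(p_i\sigma_i)_i\mapsto p_1\sigma_1+(1-p_1)\sigma$ increases neither service nor movement costs. It turns an algorithm for $K$ into an algorithm for $K_1$ with the same ratio.
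\end{proof}

\newpage
\appendix
\noindent{\large\bf Appendix}

\section{Smoothing Lemma}
\label{app:smooth}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
The density $\gamma$ is the law of $(N+N^\top)/(16\sqrt n)$, where $N$ has independent standard normal entries. By the standard bound $\E\|N\|_\infty\leqs2\sqrt n$, this matrix has expected operator norm at most $1/4$. By Markov's inequality it lies in $\frac12\cB$ with probability at least $1/2$.

Let $\Pi$ be the nearest-point map onto $\frac12\cB$ in the Frobenius norm. Put
\[
\chi(\Theta)=1-4\|\Theta-\Pi(\Theta)\|_2^2,\qquad\kappa=\int\gamma\,\chi_+^2\geqs\frac12,\qquad\mu=\frac{\gamma\,\chi_+^2}{\kappa}.
\]
The gradient $\nabla\chi=-8(\Theta-\Pi(\Theta))$ is $8$-Lipschitz. Where $\chi>0$ we have $\|\Theta-\Pi(\Theta)\|_2<1/2$, so that $\Theta\in\cB$ and $\|\nabla\chi\|_2\leqs4$. Thus $\mu$ is even, is supported in $\cB$, and has Lipschitz gradient.

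For symmetric $Z$, almost everywhere on $\{\mu>0\}$,
\begin{align*}
\partial_Z^2\mu-\frac{(\partial_Z\mu)^2}{\mu}=\mu\,\partial_Z^2\log\mu
&=\frac{\gamma}{\kappa}\Big(-64\,n\chi^2\|Z\|_2^2+2\chi\,\partial_Z^2\chi-2(\partial_Z\chi)^2\Big)\\
&\geqs-2\,(64\,n+16+32)\,\|Z\|_2^2\,\gamma\ \geqs\ -224\,n\|Z\|_2^2\,\gamma .
\end{align*}
The bound extends to all $Z$, since symmetrizing does not increase the Frobenius norm. Finally, $\nabla\mu$ vanishes on $\{\mu=0\}$, and the derivative of a Lipschitz function vanishes almost everywhere on its zero set.
\end{proof}

\section{Rounding and Rescaling}
\label{app:round}

\begin{proof}[Proof of Claim~\ref{claim:f}]
Let $\theta=1/(8n)$ and $g(y)=1-(1-4y)_+^2$, so that $f(x)=g(h(x))$. Both $g$ and $h$ are continuous and non-decreasing on $[0,\infty)$. The scalar bounds follow from
\[
\min\{1,4y\}\leqs g(y)\leqs\min\{1,8y\},\qquad x-\theta\leqs h(x)\leqs x^2/\theta .
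\]
We have $h(A)=A-\theta I+\theta^2(A+\theta I)^{-1}$. The resolvent identity then shows that $h$ is $2$-Lipschitz in the trace norm on positive semidefinite matrices.

The triangle function $(1-4|y|)_+$ is the characteristic function of a random variable $\xi$ with a Fej\'er density. Since $g'(y)=8(1-4y)_+$, we get $g(y)=8\,\E[(e^{i\xi y}-1)/(i\xi)]$ for $y\geqs0$. Duhamel's formula gives $\|e^{i\xi A}-e^{i\xi B}\|_1\leqs|\xi|\,\|A-B\|_1$ for symmetric $A,B$. Hence $g$ is $8$-Lipschitz in the trace norm, and $f$ is $16$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:rescale}]
Let $\rho_1,\ldots,\rho_n$ be the eigenvalues of $\Phi$, and let $\mathcal L=\{i:f(\rho_i)=1\}$. Then $|\mathcal L|\leqs k-1$. For $i\notin\mathcal L$, Claim~\ref{claim:f} gives $4\rho_i\leqs f(\rho_i)+1/(2n)$. Hence
\[
4\sum_{i\notin\mathcal L}\rho_i\leqs k-|\mathcal L|+\tfrac12\leqs2\,(k-|\mathcal L|),
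\]
and so $\sum_i\min\{1,2\rho_i\}\leqs k$.

For $x\in[0,1]$ and $\rho\in(0,1)$ we claim that
\begin{equation}
\label{eq:scalar}
x^2\,\frac{1-\rho}{\rho}\ \geqs\ \rho(1-\rho)+x-\min\{1,2\rho\}.
\end{equation}
If $\rho\leqs1/2$, the left side is at least $x^2/(2\rho)\geqs x-\rho/2$, and the right side is at most $x-\rho$. If $\rho>1/2$, the left side is at least $(1-\rho)(2x-1)\geqs(1-\rho)-(1-x)$, which is at least the right side.

Let $x_i$ be the diagonal entries of $X$ in an eigenbasis of $\Phi$. They lie in $[0,1]$, they sum to $k$, and $(X^2)_{ii}\geqs x_i^2$. Summing (\ref{eq:scalar}) over the pairs $(x_i,\rho_i)$ proves the claim.
\end{proof}

\section{The Lower Bound: Offline Path}
\label{app:offline}

\begin{proof}[Proof of Lemma~\ref{lem:offline}]
Put
\[
s_j=\frac{\beta}{j+48},\qquad\nu_j=\frac{\beta\sqrt m}{(j+48)^{3/2}} .
\]
We prove the following by induction on $j=0,\ldots,m$. Every $j$-block has a path $z$ in the first $j$ coordinates that starts from $0$ and is at $0$ in the last round of the block. It depends only on the signs of these coordinates within the block. Writing $\Lambda$ for its length, it satisfies
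\[
\E\sum_t|1+a_t\circ z_t|\leqs s_jL_j,\qquad(\E\Lambda^2)^{1/2}\leqs\nu_jL_j .
\]
The lemma follows by concatenating $m$-blocks, since $s_m,\nu_m\leqs\beta/m$ and an $m$-block has finitely many sign patterns. For $j=0$ take $z=0$.

Let $j\geqs1$, and write $N=N_j$, $L=L_{j-1}$ and $l=j+48$. The block consists of $N$ sub-blocks, on which coordinate $j$ has signs $\epsilon_1,\ldots,\epsilon_N$. Let $h_i=\min\{i,N-i\}/N$ for $0\leqs i\leqs N$, and let $\Gamma=|\sum_i\epsilon_ih_i|$. Choose $\sigma\in\{\pm1\}$ with $\sigma\sum_i\epsilon_ih_i=-\Gamma$, and set
\[
\omega_i=1+\sigma\epsilon_ih_i\geqs\tfrac12,\qquad\mbox{so that}\qquad\sum_i\omega_i=N-\Gamma .
\]
We have $\sum_ih_i^2\geqs N/12$ and $\E\Gamma^4\leqs3(\E\Gamma^2)^2$. By H\"older's inequality, $\E\Gamma\geqs(\E\Gamma^2/3)^{1/2}\geqs\sqrt N/6$. Also $\Gamma\leqs N/4$, which gives $\E(N-\Gamma)^2\leqs N^2-\frac74N\,\E\Gamma$. Since $\sqrt N\leqs l/24$,
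\begin{equation}
\label{eq:gain}
\E(N-\Gamma)\leqs\big(\E(N-\Gamma)^2\big)^{1/2}\leqs N-\tfrac78\,\E\Gamma\leqs N(1-3/l).
\end{equation}

Let $z^{(i)}$ be the path given by the inductive hypothesis on sub-block $i$, and let $\Lambda_i$ be its length. These paths are independent of $\epsilon_1,\ldots,\epsilon_N$. On sub-block $i$, let the first $j-1$ coordinates of $z_t$ be $\omega_iz^{(i)}_t$, and let coordinate $j$ be $\sigma\sqrt m\,L\,\eta_t$. Here $\eta_t$ goes from $h_{i-1}$ to $h_i$ in proportion to the distance travelled by $z^{(i)}$, or in a single step if $\Lambda_i=0$. Since $h_0=h_N=0$, the path starts and ends at $0$.

\medskip
\noindent{\bf Service Cost:}
On sub-block $i$,
\[
1+a_t\circ z_t=\omega_i\big(1+a_t\circ z_t^{(i)}\big)+\sigma\epsilon_i(\eta_t-h_i),\qquad|\eta_t-h_i|\leqs1/N\leqs\beta/l^2 .
\]
By (\ref{eq:gain}), the expected average of $|1+a_t\circ z_t|$ over the block is at most
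\[
\Big(1-\frac3l\Big)\frac{\beta}{l-1}+\frac{\beta}{l^2}\ \leqs\ \frac{\beta(l-2)}{l^2}+\frac{\beta}{l^2}\ \leqs\ s_j .
\]

\noindent{\bf Movement Cost:}
Coordinate $j$ moves by $\Delta=\sqrt m\,L/N$ on each sub-block. It moves in proportion to the other coordinates, so $\Lambda=\sum_i(\omega_i^2\Lambda_i^2+\Delta^2)^{1/2}$. Minkowski's inequality, applied conditionally on $\epsilon=(\epsilon_1,\ldots,\epsilon_N)$, gives
\[
\E[\Lambda^2\mid\epsilon]^{1/2}\leqs\sum_i\big(\omega_i^2\nu_{j-1}^2L^2+\Delta^2\big)^{1/2}\leqs(N-\Gamma)\,\nu_{j-1}L+\frac{N\Delta^2}{\nu_{j-1}L}.
\]
The second step uses $(x^2+\Delta^2)^{1/2}\leqs x+\Delta^2/(2x)$ and $\omega_i\geqs1/2$. Applying Minkowski's inequality again, together with (\ref{eq:gain}),
\[
\frac{(\E\Lambda^2)^{1/2}}{L_j}\leqs\Big(1-\frac3l\Big)\nu_{j-1}+\frac{m}{N^2\nu_{j-1}} .
\]
Now $\nu_{j-1}=(1-1/l)^{-3/2}\nu_j$ and $1-3/l\leqs(1-1/l)^3$, so the first term is at most $(1-1/l)\nu_j$. The second is at most $m\beta^2/(l^4\nu_j)=\nu_j/l$. Their sum is at most $\nu_j$, which completes the induction.
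\end{proof}

\section{Simple Bodies}
\label{app:simple}

We prove Lemma~\ref{lem:simple}. The first three subsections give each simple body an algorithm of cost $O(r)\cdot(\opt+1)$ from any starting point; a single point needs none. The last subsection passes to intervals.

\subsection{Real, complex and quaternionic matrices}

The real case is Theorem~\ref{thm:upper}. Hermitian $n\times n$ matrices over the complex numbers, or the quaternions, can be identified with the real symmetric matrices of order $2n$, or $4n$, that commute with a fixed finite group of orthogonal matrices. Each eigenvalue is repeated two or four times, so after scaling this identification preserves the trace and the trace norm. Run the real algorithm, and average its output over conjugation by the group. This preserves the service cost and does not increase the movement.

\subsection{Octonionic matrices}

The body $K$ has dimension $26$, so up to an absolute constant we may use a Euclidean norm on its affine hull. Extend each cost $c$ to the non-negative convex function
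\[
\tilde c(y)=\min_{x\in K}\big(c\circ x+\|c\|_2\|x-y\|_2\big),
\]
which agrees with $c$ on $K$. Apply Theorem~\ref{thm:sellke}, and play the nearest point $\Pi(y)\in K$ to its output $y$. The map $\Pi$ is $1$-Lipschitz and fixes $K$. Hence it does not increase movement, and $c\circ\Pi(y)\leqs\tilde c(y)$.

\subsection{The Euclidean ball}

We use the rule of balancing movement against service from~\cite{cgw18,agg20}. After subtracting its minimum, the cost in round $t$ is $a(1-v\circ x)$, with $a\geqs0$ and $\|v\|_2=1$. Let $\tilde c_t(x)=\frac a2\|x-v\|_2^2$. This is at most the true cost on the ball, and equals it on the sphere.

Keep an auxiliary point, starting at $y_0=x_0$. Move it straight towards $v$ until $\|y_t-y_{t-1}\|_2=\tilde c_t(y_t)$. Let $u_t$ be the offline point. If $\|u_t-v\|_2\geqs\|y_t-v\|_2/2$, then $\tilde c_t(y_t)\leqs4\tilde c_t(u_t)$. Otherwise the directions to $v$ and to $u_t$ make an angle of at most $\pi/6$ throughout the move, so the distance to $u_t$ drops by at least $\tilde c_t(y_t)/2$. In both cases
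\[
\tilde c_t(y_t)+2\big(\|y_t-u_t\|_2-\|y_{t-1}-u_t\|_2\big)\leqs12\,\tilde c_t(u_t).
\]
Summing and using the triangle inequality gives $\sum_t\tilde c_t(y_t)\leqs12\,\opt$.

Play $x_t=y_t/\max\{\|y_t\|_2,1/2\}$, the nearest point of the ball to $2y_t$. This map is $2$-Lipschitz and fixes $v$. If $\|y_t\|_2\geqs1/2$, the true cost is $\tilde c_t(x_t)\leqs4\tilde c_t(y_t)$. Otherwise it is at most $2a\leqs16\,\tilde c_t(y_t)$. The total cost is therefore $O(\opt+1)$.

\subsection{Passing to intervals}

Subtract from every cost its minimum over the body. On any interval this lowers the online and offline costs by the same non-negative amount, so it suffices to treat costs with minimum zero.

Run the algorithm in phases. End a phase with the first round in which its offline optimum, with a free starting point, reaches $1$, and then restart from the current point. The body has diameter at most $2$. From the actual starting point, the optimum of a phase is therefore at most $2+1+2=5$, where the last term pays for moving to a minimizer of the final cost. So every phase costs $O(r)$. An interval $\mathcal I$ contains at most $\opt_{\mathcal I}$ complete phases and meets at most two others. This proves Lemma~\ref{lem:simple}. \qed

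\end{document}
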